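# A Locally Optimal Budget Allocation, up to Logarithmic Factors, for Confidence Limits on Order Statistics of Normal Simulation Means

Claude

*Autonomous unpublished manuscript*

Percentile intervals for input uncertainty are built from order statistics of mean responses, each of which must be estimated by simulation. We ask how many replications are needed to bring a valid upper confidence limit for the $k$th smallest of $B$ means down to a given level. For independent normal outputs with unknown and unequal variances, we identify one quantity that governs this cost for every $B$, $k$ and level, with no assumption on the spacing of the means. A single sequential procedure, which reports its limit on a user-chosen grid, attains this quantity up to polylogarithmic factors. Conversely, after each standard deviation and each distance to the level is changed by less than a factor of two, no valid procedure based on the outputs alone improves on it by more than polylogarithmic factors. This holds even if the procedure knows the configuration up to relabeling. Without some such perturbation, no single procedure can be nearly optimal everywhere. Unlike ranking and selection, our procedure repeatedly discards undecided systems at random. For the median of evenly spaced means, it reaches accuracy $\epsilon\ge 1/B$ at a cost of order $\epsilon^{-2}$ up to logarithms, whereas classifying the systems costs order $B/\epsilon$.

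Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Confidence limit, order statistic, two-sided screening, nested simulation, input uncertainty, lower bound

## 1. INTRODUCTION

An input model fitted to a finite data set is uncertain, and so is the performance that a simulation predicts from it. A common way to report this uncertainty is to generate $B$ bootstrapped input models and quote an order statistic of their mean responses. Those means are observed only through noisy replications, so the analyst has to decide how to divide a limited budget among them.

Yi and Xie [2017] reduced the estimation of a bootstrap percentile to confidence limits for two such order statistics. They introduced a two-sided screening rule that removes input models lying clearly below or above the target. They observed that the best allocation depends on all the unknown means and variances and is hard to compute, and they tuned a four-parameter procedure instead. *Our aim is to determine, for an arbitrary configuration of means and variances, the budget that a confidence limit for an order statistic requires, and to attain it without knowing the configuration.* We first review related work on nested simulation and then on ranking and selection.

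In nested simulation the means are drawn from an infinite population. Under density assumptions, estimating a tail probability to accuracy $\epsilon$ costs order $\epsilon^{-3}$ with equal allocation [Gordy and Juneja 2010] and about $\epsilon^{-5/2}$ with sequential allocation [Broadie et al. 2011]. Adaptive multilevel methods reduce this to $\epsilon^{-2}$ up to logarithms, also for quantiles [Giles and Haji-Ali 2019; Crépey et al. 2024]. Wang et al. [2022] studied the population quantile as an infinite-armed bandit problem. The closest result to ours is that of Lee and Valiant [2021]. For an infinite population of coins whose biases are at least a known $\Delta$ away from $1/2$, they showed that estimating the fraction $\rho\le1/2$ of positive coins to accuracy $\epsilon$ takes order $\rho/(\epsilon\Delta)^2$ flips. None of these results gives the cost for a fixed finite set of means with arbitrary gaps and variances.

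Ranking and selection does treat a fixed finite set. Screening has been used to select the best system [Nelson et al. 2001], to estimate the largest mean [Lesnevski et al. 2007] and to estimate expected shortfall [Lan et al. 2010]. The instance-wise cost of *identifying* the best system or the best $k$ systems is well understood [Chen, Li and Qiao 2017a; 2017b; Aronow et al. 2026]. From that literature we take the practice of averaging over labelings and of rounding gaps to powers of two. Less is known about the *value* of an intermediate order statistic. Chen, Chen, Zhang and Zhou [2017] and Saad et al. [2026] gave subroutines that approximate it within a prescribed range of ranks. We know of no matching instance-dependent bounds for its confidence limits.

The value can be much cheaper than the identity, because it requires only that the systems below a level be counted, and a count can be estimated from a random subset. We therefore alternate screening with random thinning of the survivors. This combination draws on two-phase sampling [Neyman 1938], selection by sampling [Floyd and Rivest 1975] and the multilevel methods above.

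Our results, all for normal outputs with unknown and unequal variances, are the following.

1. We define a quantity $H(\theta)$ and give a procedure whose confidence limit is valid at every budget. With a budget of $H(\theta)$ times logarithmic factors, the limit is with high probability at most $\theta$, rounded up to a reporting grid (Theorem 3.3).
2. Every configuration is within a factor of two of one on which, with independent outputs and random labels, every valid procedure needs $H(\theta)$ replications up to logarithmic factors (Theorem 3.5).
3. Optimality cannot be made exactly pointwise. Any single procedure loses a factor of order $\sqrt B/\log B$ to a tailored procedure on some configuration (Theorem 3.6).

Section 2 defines the problem and $H(\theta)$. Section 3 presents the procedure and the bounds, Section 4 evaluates them in examples, and Section 5 concludes. The proofs are collected in the Appendix.

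## 2. PROBLEM DESCRIPTION AND PROPOSED APPROACH

We call the $B$ bootstrapped input models *systems*. A replication of system $b$ returns an $\mathrm N(\mu_b,\sigma_b^2)$ output with $\sigma_b>0$, and all replications are independent. The list of pairs $(\mu_b,\sigma_b)$ is the *configuration*. Write $\mu_{[1]}\le\dots\le\mu_{[B]}$ for the ordered means, and fix a rank $k$.

A *procedure with budget $C$* chooses at most $C$ replications, sequentially and possibly at random, and returns $C_U\in\mathbb R\cup\{+\infty\}$. As in direct simulation, it learns about the systems only through their outputs. It is *valid* if

$$\Pr(C_U\ge\mu_{[k]})\ge1-\alpha\quad\text{for every configuration.}$$

Lower limits are obtained by changing the sign of the outputs, so we treat upper limits only. *Given $\theta>\mu_{[k]}$, we seek the smallest budget at which a valid procedure is likely to return $C_U\le\theta$.*

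Let $\Delta_b=|\mu_b-\theta|$ be the *gap* of system $b$, and call the system *low* if $\mu_b<\theta$. A power of two may have any integer exponent. The answer is built from three objects.

(1) A *witness set* is a set $W$ of at least $k$ low systems. Its *slack* is $s=|W|-k+1$. Counting $W$ with an error below $s$ establishes that $\mu_{[k]}<\theta$.

(2) A *rounding* $v$ assigns to each system a power of two $v_b$ with $\sigma_b/2<v_b<2\sigma_b$. It represents what a short pilot run reveals about the variances.

(3) Given $v$, the *cells* are the sets $\Gamma(u,r)=\{b:v_b=u,\ \Delta_b\le r\}$ for powers of two $u$ and $r$. Such a cell has *price* $\tau=u^2/r^2$, the order of the number of replications needed to locate one of its means to within $r$. The set of all systems is also a cell, called the *root*, with price $\tau=1$.

Define

$$q(\Gamma,W)=\min\left\{|\Gamma|,\ \frac{|\Gamma\cap W|\,\big(s+|\Gamma\setminus W|\big)}{s^2}\right\},\tag{1}$$

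$$H(\theta)=\max_{v}\ \min_{W}\ \max_{\Gamma}\ \tau(\Gamma)\,q(\Gamma,W).\tag{2}$$

The number $q(\Gamma,W)$ is the order of the number of members of $\Gamma$ that must be inspected to count $\Gamma\cap W$ to within $s$. The first entry in (1) corresponds to inspecting all of them, as screening does. The second corresponds to inspecting a random subset. The minimum over $W$ allows low systems that are too expensive to be given up.

Notice that $q(\Gamma,W)$ is nondecreasing in $\Gamma$ under inclusion and vanishes if $\Gamma$ misses $W$. It is at least 1 at the root, so $1\le H(\theta)<\infty$. Throughout, we write

$$\Lambda=\lceil\log(C/\alpha)\rceil,\qquad V=3+\log_2(\sigma_{\max}/\sigma_{\min}).$$

A rounding takes at most $V$ distinct values.

## 3. A SEQUENTIAL APPROACH WITH THINNING

We quantify the error introduced by thinning in Section 3.1, build a test for a single level $\theta$ in Section 3.2, and turn it into a confidence limit in Section 3.3. Section 3.4 gives the lower bounds.

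### 3.1. Quantifying the Thinning Error

To *thin* a set $I$ of $N$ systems to size $m$ means to keep a uniformly random subset of size $m$ if $N>m$, and to keep all of $I$ otherwise. Suppose $1\le m<N$. For a fixed set $E$, let $X$ be the number of retained members of $E$, and let $x=m|I\cap E|/N$. Bernstein's inequality also holds for sampling without replacement [Hoeffding 1963, Theorem 4]. Thus, with probability at least $1-2e^{-\Lambda}$,

$$|X-x|\le\sqrt{2\Lambda\min\{x,m-x\}}+\Lambda.\tag{3}$$

To invert this bound, define for $y\in[0,m]$

$$g(y)=\max\left\{0,\ y-3\sqrt{\Lambda\min\{y,m-y\}}-4\Lambda\right\}.$$

LEMMA 3.1. *The function $g$ is nondecreasing, and (3) implies $g(X)\le x$. If $x,y\in[0,m]$ and $y\ge x-\xi$ with $\xi\ge0$, then*

$$g(y)\ge x-\xi-3\sqrt{\Lambda(\min\{x,m-x\}+\xi)}-4\Lambda.\tag{4}$$

We attach to each thinning the map $\psi(y)=(N/m)g(y)$. We set $\psi(y)=y$ if nothing was removed, and $\psi=0$ if nothing was kept. By Lemma 3.1, when (3) holds, $\psi$ converts a lower bound on the number of retained members of $E$ into a lower bound on $|I\cap E|$.

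### 3.2. Testing a Single Level

Given $\theta$ and a budget $T\le C$, the test tries to establish that $\mu_{[k]}<\theta$. Let $n_\ell=12\Lambda4^\ell$.

*3.2.1. Phase I: Screening with Thinning.* The systems are sorted into variance classes, and every class and stage receives the same budget. When a stage cannot afford all its survivors, it keeps a random subset.

(1) Thin $\{1,\dots,B\}$ to size $m_0=\lfloor T/(2n_0)\rfloor$, and run $n_0$ pilot replications at each retained system. Assign the system to class $u=2^i$, where $i$ is an integer nearest to the base-2 logarithm of its sample standard deviation. Let $I_{u,1}$ be the members of class $u$, and let $\widehat V$ be the number of nonempty classes.

(2) For each nonempty class $u$ and for $\ell=1$ to $\Lambda$:

- (a) Thin $I_{u,\ell}$ to size $m_\ell=\lfloor T/(2\widehat V\Lambda n_\ell)\rfloor$.
- (b) Run $n_\ell$ new replications at each retained system, and let $\bar Y_b$ be their average.
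- (c) Remove every system with $|\bar Y_b-\theta|>u2^{-\ell}$. Let $c_{u,\ell}$ be the number removed with $\bar Y_b<\theta$. The remaining systems form $I_{u,\ell+1}$.

*3.2.2. Phase II: Counting Backward.* This phase uses no simulation. Let $\psi_0$ and $\psi_{u,\ell}$ be the maps attached to the thinnings in Steps (1) and (2.a). Set

$$\lambda_{u,\Lambda+1}=0,\qquad \lambda_{u,\ell}=\psi_{u,\ell}(c_{u,\ell}+\lambda_{u,\ell+1}),\qquad\lambda=\psi_0\Big(\sum_u\lambda_{u,1}\Big).$$

Since $\lambda_{u,\ell}\le|I_{u,\ell}|$, each argument lies in the domain of its map. The test *accepts* $\theta$ if $\lambda>k-1$, and rejects it otherwise.

THEOREM 3.2. *The test uses at most $T$ replications. There is an absolute constant $K_0$ such that the following hold for every configuration.*

*(a) If $\theta\le\mu_{[k]}$, the test accepts with probability at most $Te^{-\Lambda}$.*

*(b) If $\theta>\mu_{[k]}$ and $T\ge K_0V^3\Lambda^5H(\theta)$, it rejects with probability at most $Te^{-\Lambda}$.*

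### 3.3. An Adaptive Confidence Limit

Let $\Theta$ be a finite nonempty grid of reportable values, such as all numbers in a given range with a given number of decimals. Put $L=\lceil\log_2(|\Theta|+1)\rceil$. Treat $-\infty$ as rejected and $+\infty$ as accepted, and bisect over $\Theta$ until a rejected value and an accepted value are adjacent. Each of the at most $L$ steps uses a new test with $T=C/L$. Return the accepted value of the final pair as $C_U$.

The inputs are only $B$, $k$, $C$, $\alpha$ and $\Theta$. Write $\lceil\theta\rceil_\Theta$ for the smallest element of $\Theta\cup\{+\infty\}$ that is at least $\theta$.

THEOREM 3.3. *This procedure has budget $C$ and is valid. For every configuration and every $\theta>\mu_{[k]}$,*

$$C\ge4K_0\,L\,V^3\Lambda^5\,H(\theta)\quad\Longrightarrow\quad\Pr\big(C_U\le\lceil\theta\rceil_\Theta\big)\ge1-\alpha .$$

### 3.4. A Lower Bound for All Procedures

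We start with systems of two types. The next lemma is a finite-population counterpart of the lower bound of Lee and Valiant [2021], with a different proof. Its first hypothesis concerns one exact composition of the population, and $s$ may be far below the sampling fluctuation of that composition.

LEMMA 3.4. *Each of $N$ systems has type 0 or 1, and system $j$ has output law $P_j^0$ or $P_j^1$ accordingly. Any other systems have fixed laws. Let $\rho=1$, or let $\rho$ be such that both Kullback–Leibler divergences between $P_j^0$ and $P_j^1$ are at most $\rho/2$ for all $j$. Let $z\ge0$ and $s\ge1$ be integers with $z+s\le N$.*

*Suppose an event determined by a procedure with budget $C$ has probability at least $3/8$ whenever exactly $z$ systems have type 1, and at most $1/4$ whenever at least $z+s$ do. Then, for an absolute constant $c_0>0$,*

$$\rho\,C\ge c_0\min\left\{N,\ \frac{(N-z)(z+s)}{s^2}\right\}.$$

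Now fix a configuration and $\theta>\mu_{[k]}$, and let $v$ attain the maximum in (2). The *rounded configuration* has standard deviations $v_b$. Its means lie on the same sides of $\theta$ as before, with each nonzero gap rounded up to a power of two. It has the same value of $H(\theta)$. It equals the original configuration if the nonzero gaps and the standard deviations are already powers of two. Put

$$J=3+\max\left\{0,\ \log_2\big(\Delta_{\max}\sqrt{H(\theta)}/\sigma_{\min}\big)\right\}.$$

THEOREM 3.5. *Let $\alpha\le1/4$. Suppose a valid procedure with budget $C$ has $\Pr(C_U\le\theta)\ge1/2$ on the rounded configuration with uniformly random labels. Then, for an absolute constant $c_1>0$,*

$$C\ge c_1\,H(\theta)/(VJ)^4 .$$

The procedure in Theorem 3.5 may be designed for this particular $\theta$ and configuration. Thus, up to logarithmic factors, $H(\theta)$ is the budget that any valid procedure needs if its performance is to withstand relabeling and factor-two changes in the gaps and standard deviations. The next result shows that some requirement of this kind is unavoidable.

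THEOREM 3.6. *Fix $\alpha\le1/4$. For an integer $h\ge2$, let $B=4h^2$, $k=B/2-h+1$ and $r=B^{-2}$. Let $\mathcal M$ consist of the configurations with $\sigma_b=1+b/B$ in which half the means equal $-r$ and the others equal $r$.*

*(a) For each member of $\mathcal M$, some valid procedure with budget $O(\sqrt B\log B/r^2)$ has $\Pr(C_U\le0)\ge1/2$ on every relabeling of that member.*

*(b) A valid procedure with $\Pr(C_U\le0)\ge1/2$ on every member of $\mathcal M$ has budget at least $c_0B/(4r^2)$.*

## 4. EXAMPLES

### 4.1. A Closed Form

For $\epsilon>0$ and $r\ge\epsilon$, define

$$A(r)=\#\{b:\mu_{[k]}-r\le\mu_b\le\mu_{[k]}+\epsilon\},\qquad D(r)=\#\{b:\mu_b\le\mu_{[k]}+r\}-k+1,$$

$$\bar H(\epsilon)=\sup_{r\ge\epsilon}\Big(1+\frac{\sigma_{\max}^2}{r^2}\Big)\min\Big\{A(r)+D(r),\ \frac{A(r)D(r)}{D(\epsilon)^2}\Big\}.$$

PROPOSITION 4.1. *Every configuration has $H(\mu_{[k]}+2\epsilon)\le36\,\bar H(\epsilon)$. If the variances are equal, then also $\bar H(\epsilon)\le130\,H(\mu_{[k]}+\epsilon)$.*

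Take $\mu_b=b/B$, a common variance $\sigma^2$, $k=\lceil B/2\rceil$ and $1/B\le\epsilon\le1/8$. Then $D(\epsilon)\ge\epsilon B$, $A(r)\le\min\{3r,1\}B$ and $D(r)\le\min\{2r,1\}B$. Hence

$$\bar H(\epsilon)\le(1+6\sigma^2)/\epsilon^2 .$$

For $\sigma\ge1$, this is the order of the cost of estimating the mean of a single system. In contrast, deciding on which side of $\theta$ system $b$ lies takes order $\sigma^2/\Delta_b^2$ replications. Doing so for all systems with $\Delta_b>\epsilon$ takes order $\sigma^2B/\epsilon$, which is larger by the factor $B\epsilon$.

For $k=B$, the only witness set contains every system, and $q(\Gamma,W)=|\Gamma|$. The second entry of (1) then gives no saving. This is why the effect is absent from upper limits for the largest mean.

### 4.2. Unequal Variances

Let $B=4h^2$, $k=B/2-h+1$ and $\theta=0$. Put half the means at $-r$ and half at $r$, where $r\le B^{-1/4}$ is a power of two.

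If all standard deviations equal 1, every witness set has $q(\Gamma(1,r),W)\ge B/2$, so $H(0)\ge B/(2r^2)$. Now raise the standard deviation of the upper half to 4. Taking $W$ to be the lower half gives $H(0)\le\sqrt B/r^2$.

Both configurations equal their roundings, so Theorems 3.3 and 3.5 apply to them directly. *Making half of the systems noisier lowers $H$ by a factor of at least $\sqrt B/2$.* The variance now predicts the side on which a system lies, and this prediction needs only a spot check.

### 4.3. The Bootstrap Percentile

Condition on the real-world data. Let $G$ be the distribution function of the mean response $\mu$ of a bootstrapped model, and let $Q=\inf\{y:G(y)\ge1-\beta\}$. Assume that all bootstrapped models have standard deviations in a fixed interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$.

Draw $B$ models independently, where $t=\sqrt{\log(2/\alpha)/(2B)}<\beta$. Apply the procedure with $k=\lfloor B(1-\beta+t)\rfloor+1$.

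COROLLARY 4.2. *For every $G$, $\Pr(C_U\ge Q)\ge1-2\alpha$. Suppose also that, for some $\epsilon,f_1,f_2>0$, we have $G(Q+\epsilon)\ge1-\beta+f_1\epsilon$, $t\le f_1\epsilon/4$, and $\Pr(|\mu-Q|\le r)\le f_2r$ for all $r\ge\epsilon$. Then $\Pr(C_U\le\lceil Q+2\epsilon\rceil_\Theta)\ge1-2\alpha$ whenever*

$$C\ge2048\,K_0LV^3\Lambda^5\,\frac{1+\sigma_{\max}^2f_2^2}{(f_1\epsilon)^2}.$$

Up to logarithms, this is the rate of the multilevel point estimators cited in Section 1, here with finite-sample coverage that needs no assumption on $G$. The budget does not depend on $B$. The number of bootstrapped models therefore need not be balanced against the number of replications.

### 4.4. The Overhead Cost

Each output enters one sample mean or variance, and no pairwise comparisons are made. If empty sets are skipped, the procedure takes $O(C+L)$ arithmetic operations and random draws. A bootstrapped model needs to be generated only when Step (1) first selects it.

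## 5. CONCLUSIONS

For normal outputs with unknown and unequal variances, $H(\theta)$ determines the budget needed for a confidence limit on an order statistic. It does so up to logarithmic factors and factor-two changes in the configuration. Two-sided screening attains this budget once it is stratified by variance and alternated with random thinning.

We have not optimized the constants or the powers of the logarithms, and we report no numerical experiments. The lower bound does not cover gains from common random numbers or from a metamodel of the response surface.

## APPENDIX

The *transcript* of a procedure consists of its internal randomness, its choices and the outputs it has seen. We use the standard chain rule: the divergence between the transcript laws under two configurations is $\sum_b\mathrm E[N_b]\,\mathrm{KL}_b$. Here $N_b$ counts the replications of system $b$, the expectation is under the first configuration, and $\mathrm{KL}_b$ is the divergence between the two output laws of system $b$; see Kaufmann et al. [2016]. We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

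PROOF. (LEMMA 3.1) On $[m/2,m]$, the expression inside $g$ is increasing. On $[0,m/2]$, it equals $(\sqrt y-4\sqrt\Lambda)(\sqrt y+\sqrt\Lambda)$, which is increasing wherever it is positive. Thus $g$ is nondecreasing.

If $X\le x$, then $g(X)\le X\le x$. Otherwise put $\delta=X-x$. The function $\min\{y,m-y\}$ is 1-Lipschitz, so (3) gives

$$\delta\le\sqrt{2\Lambda\min\{X,m-X\}}+\sqrt{2\Lambda\delta}+\Lambda.$$

Since $\sqrt{2\Lambda\delta}\le\delta/2+\Lambda$, we get $\delta\le3\sqrt{\Lambda\min\{X,m-X\}}+4\Lambda$. Hence $g(X)\le x$.

Inequality (4) is trivial if $x<\xi$. Otherwise it follows from $g(y)\ge g(x-\xi)$ and the same Lipschitz property. □

PROOF. (THEOREM 3.2) Steps (1) and (2) each use at most $T/2$ replications.

*Part (a).* Let $\mathcal E$ be the event that

- every pilot variance lies strictly between $\sigma_b^2/2$ and $2\sigma_b^2$;
- every average in Step (2.b) satisfies $|\bar Y_b-\mu_b|\le u2^{-\ell}$;
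- every thinning with $1\le m<N$ satisfies (3) for the set of low systems.

A pilot has $\nu\ge11\Lambda$ degrees of freedom. The chi-square Chernoff bound $(ye^{1-y})^{\nu/2}$, at $y=1/2$ and $y=2$, shows that it fails with probability at most $2e^{-\Lambda}$. A successful pilot gives $\sigma_b/2<u<2\sigma_b$. An average then fails with probability at most $2\exp(-n_\ell4^{-\ell}/8)\le2e^{-\Lambda}$.

There are at most $T/12$ pilots and averages in all. There are at most as many thinnings with $1\le m<N$, since each is followed by a simulation. Hence $\Pr(\mathcal E^c)\le(T/3)e^{-\Lambda}$.

On $\mathcal E$, every system counted in $c_{u,\ell}$ is low. By Lemma 3.1 and backward induction, $\lambda_{u,\ell}$ is at most the number of low systems in $I_{u,\ell}$, and $\lambda$ is at most the total number of low systems. That total is at most $k-1$ when $\theta\le\mu_{[k]}$. This proves (a).

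*Part (b).* Put $R=10^6V^2\Lambda^3$ and $K_0=768\cdot10^6$, so that $T\ge768RV\Lambda^2H$, where $H=H(\theta)$.

*Step 1: a good event.* For the analysis, generate pilot outputs for all $B$ systems in advance. Let $v_b$ be the resulting class if the pilot of $b$ succeeds, and any admissible power of two otherwise. Then $v$ is a rounding that is independent of the randomness used for thinning. On $\mathcal E$, it agrees with the classes used by the test. Choose a witness set $W$, depending only on $v$, such that $\tau(\Gamma)q(\Gamma,W)\le H$ for all cells. Let $s$ be its slack.

Let $\Gamma_{u,1}=\{b:v_b=u\}$, and let $\Gamma_{u,\ell}=\Gamma(u,u2^{2-\ell})$ for $\ell\ge2$. These sets decrease in $\ell$, and $I_{u,\ell}\subseteq\Gamma_{u,\ell}$ on $\mathcal E$. Using the root for $\ell=1$ and the price $4^{\ell-2}$ for $\ell\ge2$, we have

$$q(\Gamma_{u,\ell},W)\le16\cdot4^{-\ell}H.\tag{5}$$

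Call the sets $\Gamma_{u,\ell}\cap W$ and $\Gamma_{u,\ell}\setminus W$ with $\ell\le\Lambda+1$ *tracked*. Besides $\mathcal E$, we require (3) at every thinning with $1\le m<N$ for $W$ and for each tracked set. There are at most $5V\Lambda$ such sets and, when the pilots succeed, at most $2V\Lambda$ thinnings. The total failure probability is at most

$$(T/3+20V^2\Lambda^2)e^{-\Lambda}\le Te^{-\Lambda}.$$

From now on, assume that nothing fails.

*Step 2: the stages that matter have enough budget.* Call stage $(u,\ell)$ *active* if $|\Gamma_{u,\ell}\cap W|\ge s/(8V)$. The active stages of a class form an initial segment. We also call Step (1) an active stage, with $\Gamma$ equal to the root.

At an active stage, $q(\Gamma,W)\ge1/(8V)$. By (5), $4^\ell\le128VH\le T\le e^\Lambda$, so $\ell\le\Lambda$. Also by (5), the number rounded down in the definition of $m_\ell$ is at least $32RH4^{-\ell}\ge2Rq(\Gamma,W)\ge1$. Similarly, $m_0\ge RH$. Thus the target size at every active stage satisfies $m\ge Rq(\Gamma,W)$.

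Write $a=|\Gamma\cap W|$ and $d=s+|\Gamma\setminus W|$. If the thinning removes anything, then $|\Gamma|>m\ge q(\Gamma,W)$. The minimum in (1) is then its second entry, and

$$m\ge R\,ad/s^2.\tag{6}$$

*Step 3: weighted counts stay bounded.* Give every system weight 1 initially. Whenever $N$ systems are thinned to $m<N$, multiply the weights of the retained systems by $N/m$. The *weighted count* of a set is the total weight of its surviving members.

For a tracked set $E$, put $\bar E=\max\{|E|,s/(8V)\}$. We claim that its weighted count is at most $(1+i/(2\Lambda))\bar E$ after the first $i$ active stages of its class, counting Step (1). Since $i\le\Lambda+1$, this bound is at most $2\bar E$.

The claim holds for $i=0$, and screening can only reduce a weighted count. Consider an active thinning that removes something. Let $\hat a$ and $\hat d$ be the total weights of the members and nonmembers of $W$ that enter it. Let $w=(\hat a+\hat d)/m$ be the common weight afterward. We have $\hat a\le2a$ and $\hat d\le2d$, directly in Step (1) and by induction otherwise. Using (6), $a\ge s/(8V)$ and $d\ge s$, we obtain

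$$w\le\frac{2s^2}{R}\Big(\frac1a+\frac1d\Big)\le\frac{18Vs}{R},\qquad w\min\{\hat a,\hat d\}\le\frac{2\hat a\hat d}{m}\le\frac{8s^2}{R}.\tag{7}$$

In particular, $w\le144\bar E/(10^6\Lambda^3)$. By (3), the weighted count of $E$ grows by at most $\sqrt{4\Lambda\bar Ew}+\Lambda w\le\bar E/(2\Lambda)$. This proves the claim, and with it (7) at every such thinning.

*Step 4: the backward count loses less than $s$.* Let $w^-$ be the common weight on $I_{u,\ell}$. Define the *deficit* of stage $(u,\ell)$ as

$$w^-\big(|I_{u,\ell}\cap W|-\lambda_{u,\ell}\big).$$

The deficit of Step (1) is $|W|-\lambda$. At the first inactive stage of a class, Step 3 and $\lambda_{u,\ell}\ge0$ bound the deficit by $s/(4V)$.

Consider an active stage, and let $\xi\ge0$ bound the deficit of the following stage. For Step (1), let $\xi$ bound the sum of the deficits of the stages $(u,1)$. Let $X$ be the number of retained members of $W$, let $w$ be their weight, and let $y$ be the argument of $\psi$. Each retained member of $W$ is either counted as low or passed on. Hence $wy\ge wX-\xi$.

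If the thinning removed nothing, the deficit is therefore at most $\xi$. Otherwise, (3) and (7) give $wy\ge\hat a-\xi'$, where

$$\xi'=\xi+4s\sqrt{\Lambda/R}+\Lambda w.$$

Multiplying (4) by $w$ shows that the deficit, which equals $\hat a-wg(y)$, is at most

$$\xi'+3s\sqrt{8\Lambda/R}+3\sqrt{\Lambda w\xi'}+4\Lambda w.\tag{8}$$

Here $\sqrt{\Lambda/R}=10^{-3}/(V\Lambda)$ and $\Lambda w\le18\cdot10^{-6}s/(V\Lambda^2)$.

If $\xi\le s/(2V)$, then $\xi'\le s/V$, and (8) is at most $\xi+s/(4V\Lambda)$. A class has at most $\Lambda$ active stages $(u,\ell)$. By backward induction, the deficit of $(u,1)$ is at most $s/(2V)$.

For Step (1), we may thus take $\xi=s/2$. Then $\xi'\le s$, and (8) is at most $3s/4$. Therefore $\lambda\ge|W|-3s/4>k-1$, and the test accepts. □

PROOF. (THEOREM 3.3) The at most $L$ tests use at most $C$ replications, and $LTe^{-\Lambda}\le\alpha$. A finite $C_U$ has been accepted by a test, so validity follows from Theorem 3.2(a).

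Next we show that $H(\theta')\le4H(\theta)$ for $\theta'\ge\theta$. A witness set $W$ for $\theta$ is also one for $\theta'$, with the same slack. If the cell $\Gamma(u,r)$ defined at $\theta'$ meets $W$, then $\theta'-\theta\le r$. That cell is therefore contained in the cell $\Gamma(u,2r)$ defined at $\theta$, whose price is four times smaller. The root is the same at both levels. The inequality follows from the monotonicity of $q$.

By Theorem 3.2(b), with probability at least $1-\alpha$ every tested $\theta'\ge\theta$ is accepted. The rejected member of the final pair is then below $\theta$, so $C_U\le\lceil\theta\rceil_\Theta$. □

PROOF. (LEMMA 3.4) Let $\eta>0$ be an absolute constant, to be fixed in Step 2. Repeat the procedure a number of times that depends only on $\eta$. Let $E$ be the event that the given event occurs in more than $5/16$ of the repetitions. With enough repetitions, $\Pr(E)\ge1/2$ whenever exactly $z$ systems have type 1, and $\Pr(E)\le\eta$ whenever at least $z+s$ do.

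Let $\kappa$ be $\rho$ times the new budget. It suffices to derive a contradiction from

$$\kappa\le\zeta\min\{N,\ (N-z)(z+s)/s^2\}\tag{9}$$

for a sufficiently small absolute constant $\zeta$.

*Step 1: independent types.* Under $\Pr_p$, let the types $y_j$ be independent Bernoulli($p$) variables, with $0<p<1$. The likelihood factorizes over the systems. Given the transcript, the types are therefore independent, with means denoted by $\pi_j$. Each $\pi_j$ is a martingale, and a replication changes at most one of them. We claim that, at the end or at any earlier stopping time,

$$\mathrm E\Big(\sum_j(\pi_j-p)\Big)^2=\sum_j\mathrm E(\pi_j-p)^2\le\kappa\,p(1-p).\tag{10}$$

The equality follows from the orthogonality of martingale increments.

Suppose first that the divergence condition holds. By symmetry, take $p\le1/2$. Let $\phi_0$ and $\phi_1$ be the transcript densities given $y_j=0$ and $y_j=1$. Then

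$$\begin{aligned}\mathrm E(\pi_j-p)^2&=p^2(1-p)^2\int\frac{(\phi_1-\phi_0)^2}{(1-p)\phi_0+p\phi_1}\ \le\ p(1-p)^2\int\frac{(\phi_1-\phi_0)^2}{\phi_0+\phi_1}\\&\le2p(1-p)^2\int\big(\sqrt{\phi_1}-\sqrt{\phi_0}\big)^2\ \le\ 2p(1-p)^2\,\mathrm{KL}(\phi_0\Vert\phi_1)\\&\le\rho\,p(1-p)^2\,\mathrm E[N_j\mid y_j=0]\ \le\ \rho\,p(1-p)\,\mathrm E N_j .\end{aligned}$$

For the case $\rho=1$, note that the event $\{N_j\ge1\}$ is independent of $y_j$, and that $\pi_j=p$ outside it. Conditional Jensen gives $\mathrm E(\pi_j-p)^2\le p(1-p)\Pr(N_j\ge1)$. Summing over $j$ proves (10) in both cases.

Differentiating the prior and conditioning on the transcript gives

$$\frac{d}{dp}\Pr\nolimits_p(E)=\frac{\mathrm E\big[\mathbf 1_E\sum_j(\pi_j-p)\big]}{p(1-p)}.$$

By (10), its absolute value is at most $\sqrt{\kappa/(p(1-p))}$. Let $d_H(p,p')$ be the Euclidean distance between $(\sqrt p,\sqrt{1-p})$ and $(\sqrt{p'},\sqrt{1-p'})$. Integrating, and extending to the endpoints by continuity, we get

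$$|\Pr\nolimits_p(E)-\Pr\nolimits_{p'}(E)|\le2\sqrt\kappa\,\big|\arcsin\sqrt p-\arcsin\sqrt{p'}\big|\le4\sqrt\kappa\,d_H(p,p').\tag{11}$$

*Step 2: from an exact composition to independent types.* Let $p=z/N<1$ and $S=\sum_jy_j$. Suppose $z\ge1$. The posterior variance of $S$ is $U=\sum_j\pi_j(1-\pi_j)$. It starts at $U_0=Np(1-p)\ge1/2$ and changes by at most $1/4$ per replication.

Stop when $U$ first falls below $U_0/2$, and let $F$ be the event that this happens. If it does not happen, stop at the end. In either case, $1+U\ge(1+U_0)/2$ at the stopping time.

A sum of independent Bernoulli variables with variance $U$ has a characteristic function bounded in modulus by $\exp(-2U\sin^2(t/2))$. By Fourier inversion, its point probabilities are $O((1+U)^{-1/2})$. On the other hand, $z$ is a mode of $S$ under the prior, so Chebyshev's inequality gives $\Pr_p(S=z)\ge3/(16\sqrt{U_0}+4)$.

At the stopping time, the posterior probability of $\{S=z\}$ is therefore at most $K_1$ times its prior probability, for an absolute constant $K_1\ge1$. The event $E\cup F$ is determined at that time. Bayes' formula gives

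$$\tfrac12\le\Pr\nolimits_p(E\cup F\mid S=z)\le K_1\Pr\nolimits_p(E\cup F).$$

Moreover,

$$U-U_0=(1-2p)\sum_j(\pi_j-p)-\sum_j(\pi_j-p)^2.$$

By (9) and (10), $\mathrm E|U-U_0|\le\sqrt{\zeta U_0}+\zeta U_0$. Markov's inequality gives $\Pr_p(F)\le2\sqrt{2\zeta}+2\zeta$. Fix $\eta=1/(16K_1)$. For small $\zeta$, we conclude that

$$\Pr\nolimits_p(E)\ge4\eta.\tag{12}$$

If $z=0$, then $\Pr_0(E)\ge1/2$, and (12) holds as well.

*Step 3: a nearby alternative.* Let $p_1=(z+s)/N$. Then

$$d_H(p,p_1)^2\le\frac1N\Big(\frac{s^2}{z+s}+\frac{s^2}{N-z}\Big)\le\frac{2s^2}{(N-z)(z+s)}.$$

Let $p_2$ be the largest number in $[p_1,1]$ with $d_H(p_1,p_2)\le(\eta N)^{-1/2}$. We claim that $\Pr_{p_2}(S<z+s)\le\eta$. This is clear if $p_2=1$. Otherwise, $S<z+s$ implies $d_H(S/N,p_2)^2\ge1/(\eta N)$, while

$$\mathrm E\,d_H(S/N,p_2)^2\le\frac{\mathrm E(S/N-p_2)^2}{p_2(1-p_2)}=\frac1N.$$

Markov's inequality proves the claim. Thus $\Pr_{p_2}(E)\le2\eta$.

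Combining this with (9), (11) and (12) gives $2\eta\le4\sqrt\zeta\,(\sqrt2+\eta^{-1/2})$, which is false for small $\zeta$. □

PROOF. (THEOREM 3.5) We use the procedure to construct a witness set of small cost. Write $H=H(\theta)$ and $E=\{C_U\le\theta\}$. We may assume $C\le H/1024$, since otherwise there is nothing to prove.

Let the procedure begin by relabeling the systems at random. This preserves validity and makes $\Pr(E)$ independent of the labeling. By validity,

$$\Pr(E)\le1/4\quad\text{whenever fewer than $k$ means are at most }\theta.\tag{13}$$

We start from the rounded configuration. All cells refer to the maximizing rounding $v$.

*Step 1: removing very small gaps.* Let $\Delta_0$ be the largest power of two not exceeding $\sigma_{\min}/\sqrt H$. Move every mean with gap at most $\Delta_0$ to $\theta+\Delta_0$. Each replication contributes a divergence of at most $2\Delta_0^2/v_b^2\le8/H$. Hence $\Pr(E)$ changes by at most $2\sqrt{C/H}\le1/16$.

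No mean now equals $\theta$. A *group* is a maximal set of systems with the same mean and variance. There are at most $J$ possible gaps and $V$ possible variances, so there are at most $M=2VJ$ groups.

A cell $\Gamma(u,r)$ that still contains a low system has $r>\Delta_0$. It is therefore a union of groups, all with standard deviation $u$ and means in $[\theta-r,\theta+r]$. These facts remain true when groups are reflected about $\theta$.

*Step 2: removing groups that cannot be found.* Put $C'=1024M^3C$. Call a low group $X$ *hidden* if some cell $\Gamma\supseteq X$ satisfies

$$\tau(\Gamma)|\Gamma|\ge C'|X|.\tag{14}$$

Reflect the hidden groups about $\theta$, one at a time. We show that each reflection changes $\Pr(E)$ by at most $1/(16M)$.

Suppose $\Gamma$ is the root. Because of the random relabeling, new systems are encountered in uniformly random order. A member of $X$ is thus simulated with probability at most $C|X|/B\le C/C'$. Unless this happens, the reflection has no effect.

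Suppose $\Gamma=\Gamma(u,r)$. Let $Z$ be its largest current group, so that $|Z|\ge|\Gamma|/M$. Consider the intermediate configuration in which the members of $X$ are given the mean of $Z$. There the systems of $X\cup Z$ are exchangeable. The expected number of replications spent on $X$ is therefore at most $CM|X|/|\Gamma|$.

The configurations before and after the reflection differ from the intermediate one only in the means of $X$, and by at most $2r$. By (14), the divergence from the intermediate transcript law to either of the other two is at most

$$\frac{2}{\tau(\Gamma)}\cdot\frac{CM|X|}{|\Gamma|}\le\frac{2CM}{C'}.$$

Hence $\Pr(E)$ changes by at most $2\sqrt{CM/C'}=1/(16M)$.

After all reflections, $\Pr(E)\ge1/2-1/16-1/16=3/8$. By (13), the set $W$ of systems that are still low has at least $k$ members. It is a witness set for the original configuration. Let $s$ be its slack.

*Step 3: every cell is cheap for $W$.* Let $\Gamma$ be a cell that meets $W$, and let $X$ be its largest low group. Then $|X|\ge|\Gamma\cap W|/M$, and $X$ is not hidden.

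If $|X|<s$, then $|\Gamma\cap W|/s\le M$, so

$$q(\Gamma,W)\le M(1+|\Gamma|/s)\le2M|\Gamma|/|X|.$$

Since (14) fails, $\tau(\Gamma)q(\Gamma,W)\le2MC'=2048M^4C$.

If $|X|\ge s$, let $Z$ be the largest group of $\Gamma$ above $\theta$. If there is none, let $Z$ be an empty group at the mirror image of $X$. In either case $|Z|\ge|\Gamma\setminus W|/M$.

Apply Lemma 3.4 to the systems of $X\cup Z$, with the law of $X$ as type 0, the law of $Z$ as type 1, and $z=|Z|$. Every assignment with exactly $z$ systems of type 1 is a relabeling of the current configuration, so $\Pr(E)\ge3/8$. With at least $z+s$ systems of type 1, at most $|W|-s=k-1$ means are at most $\theta$, so (13) applies. We may take $\rho=1$ at the root and $\rho=4/\tau(\Gamma)$ otherwise. Therefore

$$\frac{4C}{\tau(\Gamma)}\ge c_0\min\Big\{|X|+|Z|,\ \frac{|X|(|Z|+s)}{s^2}\Big\}\ge\frac{c_0\,q(\Gamma,W)}{M^2}.$$

Since $v$ attains the maximum in (2), the two cases give

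$$H\le\max_\Gamma\tau(\Gamma)q(\Gamma,W)\le\max\{2048,\,4/c_0\}\,M^4C.\qquad\square$$

PROOF. (THEOREM 3.6) *Part (a).* Fix a member of $\mathcal M$. Run $O(B^2\log B)$ replications at each system, and match each sample standard deviation to the nearest of the values $1+b/B$. Let $\widehat W$ consist of the systems matched to a value that belongs to a negative mean in the fixed member. If $|\widehat W|\ne B/2$, return $+\infty$.

Otherwise, draw $\lceil\sqrt B\log(2/\alpha)\rceil$ members of $\widehat W$ at random with replacement. For each draw, compute an upper Student $t$ limit at level $1-\alpha/2$ from $O(\log B/r^2)$ new replications. Return 0 if all these limits are negative, and $+\infty$ otherwise. Since $B^3\le r^{-2}$, the budget is as stated.

In any configuration with $\mu_{[k]}>0$, a set $\widehat W$ of size $B/2$ contains at least $h$ systems with positive means. This is a fraction $1/\sqrt B$ of it. One of them is drawn with probability at least $1-\alpha/2$, and the first one drawn has a negative limit with probability at most $\alpha/2$. Thus the procedure is valid.

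Now take any relabeling of the fixed member. If the implied constants are large enough, normal and chi-square tail bounds show that, with probability at least $1/2$, all matches are correct and all the limits are negative.

*Part (b).* Apply Lemma 3.4 with $N=B$, $z=B/2$ and $s=h$. Take $P_j^0=\mathrm N(-r,\sigma_j^2)$, $P_j^1=\mathrm N(r,\sigma_j^2)$ and $\rho=4r^2$. If at least $z+s$ systems have type 1, then $\mu_{[k]}>0$, so validity gives $\Pr(C_U\le0)\le1/4$. The minimum in the lemma equals $B$. □

PROOF. (PROPOSITION 4.1) Put $s=D(\epsilon)$, and note that $A(r)\ge s$ and $D(r)\ge s$.

For $\theta=\mu_{[k]}+2\epsilon$, take $W=\{b:\mu_b\le\mu_{[k]}+\epsilon\}$, which has slack $s$. A cell $\Gamma(u,r)$ that meets $W$ has $r\ge\epsilon$, and its means lie within $3r$ of $\mu_{[k]}$. Hence $|\Gamma\cap W|\le A(3r)$ and $s+|\Gamma\setminus W|\le D(3r)$. Its price is at most $36\sigma_{\max}^2/(3r)^2$. The root is covered by taking $r$ large. This proves the first inequality.

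For the second, let all $\sigma_b$ equal $\sigma$, and choose a constant rounding $v_b=u$. Let $W$ be any witness set for $\theta=\mu_{[k]}+\epsilon$. Its slack $s'$ is at most $s$. Given $r\ge\epsilon$, let $\Gamma$ be either the root or $\Gamma(u,r')$, where $r'\in[2r,4r)$ is a power of two. Both contain all systems with means within $r$ of $\mu_{[k]}$. Writing $A=A(r)$ and $D=D(r)$, we have

$$|\Gamma\cap W|\ge A-s+s'\ge\frac{As'}{s},\qquad s'+|\Gamma\setminus W|\ge D-s+s'\ge\frac{Ds'}{s},\qquad|\Gamma|\ge\frac{A+D}{2}.$$

Thus $q(\Gamma,W)\ge\frac12\min\{A+D,AD/s^2\}$. The larger of the two prices is at least $\max\{1,\sigma^2/(64r^2)\}\ge(1+\sigma^2/r^2)/65$. □

PROOF. (COROLLARY 4.2) By the Dvoretzky–Kiefer–Wolfowitz inequality [Massart 1990], the empirical distribution function of the $B$ means is uniformly within $t$ of $G$ with probability at least $1-2e^{-2Bt^2}=1-\alpha$. On this event, at most $k-1$ means are below $Q$, so $\mu_{[k]}\ge Q$. The first claim follows from the validity of the procedure.

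On the same event, $W=\{b:\mu_b\le Q+\epsilon\}$ is a witness set for $\theta=Q+2\epsilon$, with slack

$$s\ge B(f_1\epsilon-2t)\ge Bf_1\epsilon/2.$$

The assumptions imply $f_1\le f_2$. A cell $\Gamma(u,r)$ that meets $W$ has $r\ge\epsilon$, and its means lie within $3r$ of $Q$. Thus $|\Gamma|\le B(3f_2r+2t)\le4Bf_2r$.

Since $q(\Gamma,W)\le|\Gamma|/s+(|\Gamma|/s)^2$ and $\tau\le4\sigma_{\max}^2/r^2$, this cell costs at most $512\sigma_{\max}^2f_2^2/(f_1\epsilon)^2$. The root costs at most $8/(f_1\epsilon)^2$. Hence

$$H(Q+2\epsilon)\le512\,(1+\sigma_{\max}^2f_2^2)/(f_1\epsilon)^2,$$

and Theorem 3.3 gives the second claim. □
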